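# Linear and Instance-Independent Last-Iterate Convergence for Scale-Invariant Regret Matching in Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret matching (RM) needs no learning rate and is unaffected by rescaling the payoffs, but its last iterate is hard to control. The best rate known to hold in every two-player zero-sum matrix game for a scale-invariant RM method is the stretched exponential $O(e^{-cT^{1-2\alpha}})$ of Radial IREG-PRM$^+$. The known linear rates need conditions on the equilibrium and on the limiting step size. We introduce *Paced IREG-PRM*$^+$, a scale-invariant, uncoupled RM-type algorithm without restarts, and prove that in every matrix game and every round

$$\mathrm{Gap}(z^T)\le \mathrm{poly}(D)\,\frac{L}{T}\,\exp\Big(-\frac{\kappa T}{\mathrm{poly}(D)\,L}\Big).$$

Here $D$ bounds the numbers of actions, $L$ is the norm of the payoff matrix, and $\kappa$ is its error-bound constant. The players know only $D$. The last iterate therefore converges linearly without any assumption on the game, with an exponent linear rather than quadratic in $\kappa$, and it also obeys an instance-independent $O(1/T)$ bound. A guarded version has $O(\sqrt T)$ adversarial regret and the same rate after an explicit burn-in. Finally, we show that Radial IREG-PRM$^+$ has no instance-independent last-iterate rate at all.

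## 1 Introduction

Regret matching (Hart & Mas-Colell, 2000) plays each action in proportion to its positive regret. Its variants RM$^+$ (Tammelin et al., 2015) and PRM$^+$ (Farina et al., 2021) are standard tools for solving large zero-sum games, partly because their play does not depend on the units of the payoffs. IREG-PRM$^+$ (Zhang et al., 2026) combines this scale invariance with an $O(1/T)$ rate for the average strategy.

The strategies actually played behave less well, and those of RM$^+$ and PRM$^+$ need not converge (Cai et al., 2025a). Anonymous (2027) proposed Radial IREG-PRM$^+$, which multiplies the regret vector by $(1+1/t)^\alpha$ in round $t$. For $\alpha\in(0,1/2)$, their Theorem 5.1 gives $\mathrm{Gap}(z^T)\le Ce^{-cT^{1-2\alpha}}$ after a burn-in. This bound is slower than linear, and $c$ is quadratic in the error-bound constant. The constants and the burn-in depend on the game, and the authors leave an instance-independent bound open. We therefore ask:

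> *Can one scale-invariant regret-matching algorithm converge linearly in every matrix game, and also at a rate that is uniform over games?*

We show that it can. Our starting point is that the zero-sum structure lets both players compute certain scalars from their own feedback. We use two such scalars to control a common radius and a common speed limit. Our contributions are the following.

1. **Linear last-iterate convergence in every game.** Paced IREG-PRM$^+$ satisfies the bound in the abstract from the first round (Theorem 5.1). It needs no uniqueness, complementarity or step-size condition.
2. **A uniform rate.** The same run has gap $O(1/T)$ uniformly over normalized games of a given size (Theorem 6.2).
3. **Regret guarantees.** Self-play regret is at most $\mathrm{poly}(D)L$ (Theorem 4.2). A guarded version has $O(\sqrt T)$ adversarial regret and keeps the linear rate (Theorems 4.3 and 5.5).
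4. **No uniform rate for Radial IREG-PRM$^+$.** For every $T\ge3$, its gap in round $T$ is at least $1/2$ in some normalized $4\times2$ game (Theorem 6.1). This answers the open question negatively.

## 2 Related Works

**Regret Matching Algorithms.** Earlier last-iterate results are of three kinds. **(1)** Smoothed RM$^+$ variants converge linearly when restarted, but need a payoff-dependent step size (Cai et al., 2025a). **(2)** The scale-invariant methods of Zhang et al. (2026) converge asymptotically (Sullins & Kash, 2026; Nguyen et al., 2026; Li & Huang, 2026a). Li & Huang (2026a,b) prove local linear rates when the limiting step size is below a threshold and the equilibrium is unique or, in the single-call case, the limit is strictly complementary. **(3)** Radial IREG-PRM$^+$ has a stretched-exponential rate in every game. To our knowledge, Theorem 5.1 is the first unconditional linear rate for a scale-invariant RM method, and Theorem 6.2 is the first uniform one. We take the equal-norm shift from Zhang et al. (2026) and radial expansion from Anonymous (2027).

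**Last-iterate Convergence in Matrix Games.** With a tuned step size, optimistic gradient converges linearly, with an exponent quadratic in $\kappa$ (Wei et al., 2021). Centralized restarted methods have an exponent linear in $\kappa$ (Gilpin et al., 2012; Applegate et al., 2023). Uniform $O(1/T)$ rates follow from anchoring (Halpern, 1967; Yoon & Ryu, 2021; Cai & Zheng, 2023) or from playing an average of auxiliary iterates (Cai et al., 2025b).

Several of our ingredients also come from earlier work. Moving anchors appear in Abe et al. (2024) and Savcı (2026), and negative momentum for RM$^+$ in Fang et al. (2025). Our form of optimism and its telescoping cross term are those of Malitsky & Tam (2020). Tracking a residual rather than a distance follows Cai et al. (2022). The split at a stopping time in Lemma 5.3 resembles that of Tsuchiya et al. (2026), who prove uniform scale-invariant rates for the average iterate. Falling back on a robust learner is a standard device (Syrgkanis et al., 2015).

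## 3 Preliminary

Norms are Euclidean for vectors and spectral for matrices, and $\Delta_d$ is the probability simplex. For nonzero $q\ge0$, put $\mathcal N(q)=q/\|q\|_1$ and $\phi(q)=q/\|q\|$.

**Matrix Games with Gradient Feedback.** Let $A\in\mathbb R^{d_x\times d_y}$, $L=\|A\|$ and $Z=\Delta_{d_x}\times\Delta_{d_y}$. Fix a number $D\ge\max\{d_x,d_y,2\}$ known to both players, and set

$$K=100D.$$

For $z=(x,y)$ write $Jz=(Ay,-A^\top x)$. The matrix $J$ is skew-symmetric with norm $L$, and

$$\mathrm{Gap}(z)=\max_j(Ay)_j-\min_k(A^\top x)_k=\max_{p\in Z}\langle Jz,p-z\rangle=\max_{p\in Z}\langle Jz,p\rangle .$$

The gap vanishes exactly on the set $Z^\star$ of Nash equilibria. We exclude the trivial case $Z^\star=Z$. Let $\kappa$ be the largest constant such that

$$\kappa\,\mathrm{dist}(z,Z^\star)\le\mathrm{Gap}(z)\qquad\text{for all }z\in Z. \tag{1}$$

Hoffman's (1952) error bound for linear inequalities gives $\kappa>0$. Also $\kappa\le\sqrt2L$, because the gap is $\sqrt2L$-Lipschitz.

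In round $t$, player $i\in\{x,y\}$ plays $z_i^t$ and sees only its own utility vector $u_i^t$. In self-play, $u^t=Jz^t$. For all vectors $p,q$ and for either player $i$,

$$\langle Jp,q\rangle=q_x^\top Ap_y-p_x^\top Aq_y=\langle (Jp)_i,q_i\rangle-\langle (Jq)_i,p_i\rangle. \tag{2}$$

Hence each player can evaluate $\langle Jp,q\rangle$ alone whenever $p$ and $q$ are known linear combinations of played profiles.

**Paced IREG-PRM$^+$ Algorithm.** Each player keeps a regret vector $Q^t$, a momentum $M^t$, a radius $S_t$, a clock $N_t$, a length $\delta_t$ and an accumulator $I_t$.

---

**Algorithm 1** Paced IREG-PRM$^+$ (one player, index suppressed)

Play the uniform strategy $z^1$ and observe $u^1$. Set $(z^0,u^0)=(z^1,u^1)$, $\ \hat z^1=m^1=M^2=0$, $\ I_1=S_2=0$, $\ N_2=K^5$ and $\delta_2=2$. For $t=2,3,\dots$:

1. Set $\rho_t=\delta_t/N_t$, $\ \mu_t=K^3/N_t$, $\ \tau_t=K^4S_t/N_t$, $\ \hat z^t=2z^{t-1}-z^{t-2}$ and $m^t=2u^{t-1}-u^{t-2}$.
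2. **Zero branch.** If $S_t=0$ and $m^t$ is a constant vector, set $s^t=0$, $R^t=Q^t=0$ and $z^t=z^{t-1}$.
3. **Positive branch.** Otherwise, for $s>0$ let
$$Q(s)=[s\phi(z^{t-1})+m^t-M^t-\gamma\mathbf 1]_+,\qquad\text{with $\gamma$ chosen so that }\|Q(s)\|=s.$$
Let $s^t$ be the least positive $s\ge S_t$ with $\|\mathcal N(Q(s))-z^{t-1}\|\le K\rho_t$. Set $R^t=s^t\phi(z^{t-1})$, $Q^t=Q(s^t)$ and $z^t=\mathcal N(Q^t)$.
4. Play $z^t$ and observe $u^t$. Set $v^t=z^t-z^{t-1}$ and
$$a_t=\langle m^t,v^t\rangle-\langle u^t-u^{t-1},\hat z^t\rangle,\qquad c_t=\langle m^t-m^{t-1},v^t\rangle-\langle u^t-u^{t-1},\hat z^t-\hat z^{t-1}\rangle.$$
5. Set $I_t=[(1-\mu_t)I_{t-1}+c_t]_+$ and $S_{t+1}=\max\{s^t,\ I_t/(K\rho_t^2)\}$.
6. If $a_t>\frac12K^4S_{t+1}\rho_t^2$, the round is a *tick*: set $N_{t+1}=N_t+1$ and $\delta_{t+1}=\min\{2,(1+2K/N_t)\delta_t\}$. Otherwise set $N_{t+1}=N_t$ and $\delta_{t+1}=(1-\frac1{2N_t})\delta_t$.
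7. Set $M^{t+1}=\frac{N_t-1}{N_{t+1}}(M^t+\tau_tv^t)$.

---

Since $s^{t-1}\le S_t\le s^t$, the vector $R^t$ is a radial expansion of $Q^{t-1}$ once the latter is nonzero. The regret vector is never reset. Step 3 merges prediction and correction into one equal-norm update. It needs an additional scalar search only when $S_t=0$ or the speed limit $K\rho_t$ binds.

The momentum pulls the strategy toward an average of past play. For the analysis, define the anchor by $w^1=z^1$ and

$$w^t=z^t-\Big(1-\frac1{N_t}\Big)\frac{S_t}{S_{t+1}}(z^t-w^{t-1}), \tag{3}$$

reading the ratio as $0$ if $S_t=0$. Then $w^t$ lies in the simplex, and induction on Step 7 gives $M^t=\tau_t(z^{t-1}-w^{t-1})$.

**Lemma 3.1** (Decay of the speed limit)**.** *On any utility sequence, $\sum_{t\ge2}\|v_i^t\|^2\le1$, and for $t\ge2$,*

$$\rho_t\le\frac{12K}{t}\min\Big\{1,\ \exp\Big(1-\frac{t}{6KN_t}\Big)\Big\}.$$

## 4 Average-Iterate Convergence with Scale Invariance

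Write $\mathrm{Reg}_i(T)=\max_p\sum_{t\le T}\langle u_i^t,p-z_i^t\rangle$. The proofs for this section are in Appendix B.

**Theorem 4.1** (Regret and scale invariance)**.** *The play of Algorithm 1 is unchanged if all utilities are multiplied by a positive constant. On any utility sequence,*

$$\mathrm{Reg}_i(T)\le\sqrt2\|u_i^1\|+2\Big(\sum_{t=2}^T\|u_i^t-u_i^{t-1}\|^2\Big)^{1/2}+2K^4S_{T+1}.$$

**Theorem 4.2** (Average-iterate convergence)**.** *In self-play, $\mathrm{Reg}_i(T)\le7K^9L$ for all $T$. Hence the average of the first $T$ profiles has gap at most $14K^9L/T$.*

An adversary can make the radius large, so we also define a *guarded version*. It runs iterations 1 and 2 of Algorithm 1 in the first two rounds. In round $T\ge3$, it runs the next iteration $t$ if

$$0<K^{13}S_t\le S_3\sqrt T. \tag{4}$$

Otherwise it leaves the state of Algorithm 1 untouched and gives the round to a separate copy of RM$^+$, which plays uniformly while its regret vector is zero.

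**Theorem 4.3** (Adversarial regret)**.** *The guarded version is scale-invariant. If $\|u_i^t\|\le G$ for all $t$, then $\mathrm{Reg}_i(T)\le(9+\sqrt{2d_i})G\sqrt T$. Neither $G$ nor $T$ needs to be known.*

## 5 Instance-Specific Last-Iterate Convergence

**Theorem 5.1** (Main theorem)**.** *If both players run Algorithm 1 in a two-player zero-sum matrix game, then for every $t\ge1$,*

$$\boxed{\ \mathrm{Gap}(z^t)\le\frac{2K^{11}L}{t}\exp\Big(-\frac{\kappa\,t}{K^{14}L}\Big).\ }$$

*Moreover, $z^t$ converges linearly to a single Nash equilibrium.*

The proof shows that the radius and the clock both stay bounded. In self-play, a vector without a player index stacks the two players' vectors. Put $v^1=0$, $g^t=Q^t-R^t$ and $b^t=v^t-v^{t-1}$. We track the energy and the discounted dissipation

$$\mathcal E_t=\langle g^t,v^t\rangle,\qquad X_2=0,\qquad X_t=(1-\mu_t)X_{t-1}+\frac{S_{t-1}}{2D}\|b^t\|^2 .$$

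A player that hits the speed limit enlarges its radius privately. The first lemma shows that the shared quantity $I_t$ always detects this, so the players remain synchronized.

**Lemma 5.2** (Agreement and energy bound)**.** *In self-play, for every $t\ge2$:*

*(a) both players hold the same $N_t,\delta_t,S_t,I_t$, and $\max_is_i^t\le S_{t+1}=\max\{S_t,I_t/(K\rho_t^2)\}$;*

*(b) $\|z^{t-1}-w^{t-1}\|\le\delta_t$;*

*(c) $(1-\mu_t)\mathcal E_t+X_t\le20KS_t\rho_t^2+2I_t$.*

Once the radius is large compared with $L$, the dissipation prevents $I_t$ from raising it further.

**Lemma 5.3** (Bounded radius)**.** *In self-play, $S_t\le3K^5L$ and $\mathrm{Gap}(z^t)\le7K^9L\rho_t$ for all $t\ge2$.*

Once the clock is large compared with $L/\kappa$, the anchor is much closer to $Z^\star$ than $\delta_t$. The momentum is then too weak to cause a tick.

**Lemma 5.4** (The clock stops)**.** *In self-play, $N_t\le6000K^{11}L/\kappa$ for all $t\ge2$.*

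*Proof of Theorem 5.1.* For $t=1$, use $\mathrm{Gap}\le2L$ and $\kappa\le\sqrt2L$. For $t\ge2$, Lemmas 3.1 and 5.3 give

$$\mathrm{Gap}(z^t)\le\frac{84e\,K^{10}L}{t}\exp\Big(-\frac t{6KN_t}\Big).$$

Since $K\ge200$, we have $84e\le2K$, and Lemma 5.4 gives $6KN_t\le K^{14}L/\kappa$. This proves the bound. The steps $\|v^t\|\le\sqrt2K\rho_t$ decay geometrically, so $z^t$ converges linearly. Its limit has zero gap. □

**Theorem 5.5** (Guarded version)**.** *Let both players run the guarded version. If $\mathrm{Gap}(z^1)=0$, they play $z^1$ forever. Otherwise let $T_\star=\lceil(K^{16}L/\mathrm{Gap}(z^1))^2\rceil$. In every round $T>T_\star$, the played profile satisfies the bound of Theorem 5.1 with $t=T-T_\star$.*

Thus the linear rate is compatible with the $O(\sqrt T)$ adversarial regret that Radial IREG-PRM$^+$ also has. The burn-in $T_\star$ does not involve $\kappa$.

## 6 Uniform Worst-Case Bounds for Last-Iterate Convergence

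Anonymous (2027) prove a worst-case lower bound $\Omega(T^{-1+\alpha})$ for Radial IREG-PRM$^+$, and match it when exactly one player's regret vector stays zero. Over all games, the worst-case gap does not decay.

**Theorem 6.1** (No uniform rate for Radial IREG-PRM$^+$)**.** *For every $\alpha\in(0,1/2]$ and $T\ge3$, there is $A\in[-1,1]^{4\times2}$ on which Radial IREG-PRM$^+$ with uniform anchors has $\mathrm{Gap}(z^T)\ge1/2$.*

In the hard instance, one player sees its first nonconstant utility in round $T-1$ and jumps to a pure action. The speed limit of Algorithm 1 rules out such jumps.

**Theorem 6.2** (Uniform upper bound)**.** *In every matrix game, self-play of Algorithm 1 satisfies $\mathrm{Gap}(z^T)\le K^{11}L/T$ for all $T\ge1$. If $|A_{jk}|\le1$ for all $j,k$, this is at most $K^{11}D/T$.*

*Proof.* For $T\ge2$, Lemmas 3.1 and 5.3 give $\mathrm{Gap}(z^T)\le84K^{10}L/T$. For $T=1$, the gap is at most $2L$. Bounded entries give $L\le D$. □

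## 7 Conclusions

Scale-invariant regret matching can converge linearly in every matrix game while obeying a uniform $O(1/T)$ bound. The result has three limitations. The powers of $D$ are large and unoptimized, and we make no claim about practical speed. The players need a common bound $D$ and exact zero-sum gradient feedback. Finally, the guard introduces a game-dependent burn-in, and we do not know whether one RM method can satisfy both Theorem 4.3 and Theorem 6.2.

## References

- K. Abe, K. Ariu, M. Sakamoto, A. Iwasaki. Adaptively perturbed mirror descent for learning in games. *ICML*, 2024.
- Anonymous. Non-asymptotic last-iterate convergence for scale-invariant regret-matching algorithms in matrix games. Submitted to *ICLR*, 2027.
- D. Applegate, O. Hinder, H. Lu, M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*, 2023.
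- Y. Cai, A. Oikonomou, W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*, 2022.
- Y. Cai, W. Zheng. Doubly optimal no-regret learning in monotone games. *ICML*, 2023.
- Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, W. Zheng. Last-iterate convergence properties of regret-matching algorithms in games. *ICLR*, 2025a.
- Y. Cai, H. Luo, C.-Y. Wei, W. Zheng. From average-iterate to last-iterate convergence in games: A reduction and its applications. *NeurIPS*, 2025b.
- Z. Fang, Z. Liu, C. Yu, C. Hu. Rapid learning in constrained minimax games with negative momentum. *AAAI*, 2025.
- G. Farina, C. Kroer, T. Sandholm. Faster game solving via predictive Blackwell approachability. *AAAI*, 2021.
- A. Gilpin, J. Peña, T. Sandholm. First-order algorithm with $O(\ln(1/\epsilon))$ convergence for $\epsilon$-equilibrium in two-person zero-sum games. *Math. Program.*, 2012.
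- B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, 1967.
- S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.
- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- B. Li, L. Huang. Why last-iterate scale-invariant regret matching converges linearly? arXiv:2609.38162, 2026a.
- B. Li, L. Huang. Linear last-iterate convergence of single-call scale-invariant regret matching. arXiv:2611.36410, 2026b.
- Y. Malitsky, M. K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM J. Optim.*, 2020.
- A. D. Nguyen, I. Anagnostides, B. H. Zhang, T. Sandholm. On the convergence of alternating regret matching algorithms. arXiv:2611.02521, 2026.
- C. Savcı. GARIP: A running-average moving reference for last-iterate self-play in two-player zero-sum games. arXiv:2606.22688, 2026.
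- M. Sullins, I. A. Kash. IR-PRM+ with previous-utility prediction: Constant regret and best-iterate convergence. arXiv:2610.19016, 2026.
- V. Syrgkanis, A. Agarwal, H. Luo, R. E. Schapire. Fast convergence of regularized learning in games. *NeurIPS*, 2015.
- O. Tammelin, N. Burch, M. Johanson, M. Bowling. Solving heads-up limit Texas hold'em. *IJCAI*, 2015.
- T. Tsuchiya, H. Luo, S. Ito. Scale-invariant fast convergence in games. arXiv:2602.11857, 2026.
- C.-Y. Wei, C.-W. Lee, M. Zhang, H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. *ICLR*, 2021.
- T. Yoon, E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.
- B. H. Zhang, I. Anagnostides, T. Sandholm. Scale-invariant regret matching and online learning with optimal convergence. *EC*, 2026.

# A Basic Lemmas for Paced IREG-PRM$^+$

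In this appendix we fix one player with $d\le D$ actions and allow arbitrary utilities. We use the following facts throughout the appendices. The sequences $S_t$ and $N_t$ are nondecreasing, and

$$\mu_t\le K^{-2},\qquad \tau_t=K\mu_tS_t\le S_t/K,\qquad K^5\rho_t\le\delta_t\le2 .$$

In round $t$, neither $\delta$ nor $\rho$ falls below $1-1/N_t$ times its current value. Hence, for $t\ge3$,

$$\frac{\delta_{t-1}}{\delta_t},\ \frac{\rho_{t-1}}{\rho_t},\ \frac{\mu_{t-1}}{\mu_t}\le1.001,\qquad \rho_t^2\ge\Big(1-\frac{\mu_t}2\Big)\rho_{t-1}^2. \tag{5}$$

**Lemma A.1** (Geometry of the normalization)**.** *For $p,q\in\Delta_d$, let $H(p,q)=\int_0^1\nabla\phi(p+\theta(q-p))\,d\theta$. This matrix is symmetric and $\phi(q)-\phi(p)=H(p,q)(q-p)$. For $\xi\perp\mathbf 1$ and $q'\in\Delta_d$,*

$$\frac{\|\xi\|^2}D\le\langle H(p,q)\xi,\xi\rangle\le\sqrt D\|\xi\|^2,\qquad\|H(p,q)-H(q,q')\|\le D(\|q-p\|+\|q'-q\|).$$

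*Proof.* Write $\phi=\phi(p)$. Then $\nabla\phi(p)=(\mathrm{Id}-\phi\phi^\top)/\|p\|$, and $D^{-1/2}\le\|p\|\le1$. This gives the upper bound.

Since $\langle\phi,\mathbf 1\rangle\ge1$, the projection of $\phi$ onto $\mathbf 1^\perp$ has squared norm at most $1-1/D$. So $\langle\xi,\phi\rangle^2\le(1-1/D)\|\xi\|^2$, which gives the lower bound.

Put $\xi_\perp=\xi-\langle\xi,\phi\rangle\phi$. The derivative of $\nabla\phi$ along $\xi$ is

$$-\big[\langle\xi,\phi\rangle(\mathrm{Id}-\phi\phi^\top)+\xi_\perp\phi^\top+\phi\xi_\perp^\top\big]/\|p\|^2 .$$

Its norm is at most $D(|\langle\xi,\phi\rangle|+\|\xi_\perp\|)\le2D\|\xi\|$. Comparing both integrals with $\nabla\phi(q)$ gives the last claim. □

Write $H^t=H(z^{t-1},z^t)$, so that $g^t=Q^t-R^t=s^tH^tv^t$. Put $P^t=M^t+g^t$ for $t\ge2$, and $P^1=0$.

**Lemma A.2** (One step)**.** *Algorithm 1 is well defined. It satisfies $\|v^t\|\le K\rho_t$, with equality if $s^t>S_t$. For all $t\ge1$ and $p\in\Delta_d$,*

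$$\langle m^t,p-z^t\rangle\le\langle P^t,p-z^t\rangle. \tag{6}$$

*Proof.* As a function of $\gamma$, the norm in Step 3 decreases continuously from $\infty$ to $0$, strictly while it is positive. So $\gamma$ is unique and $Q(s)$ is continuous in $s>0$.

The vector $m^t-M^t-(Q(s)-s\phi(z^{t-1}))$ is at most $\gamma$ in every coordinate, with equality on the support of $Q(s)$. This proves (6) for the step taken with any $s>0$. Taking $p=z^{t-1}$ and using Lemma A.1 shows that this step has length at most $D\|m^t-M^t\|/s$. So all large $s$ are admissible.

If $S_t>0$, continuity gives a least admissible $s$ and the equality claim. If $S_t=0$, then $z^{t-1}$ is still uniform and $M^t=0$. In the positive branch $m^t$ is then nonconstant. For small $s$, the vector $Q(s)$ has a zero coordinate, since otherwise $\|m^t-\gamma\mathbf 1\|\le2s$. The step then has length at least $1/D>K\rho_t$. So small $s$ are inadmissible, and continuity applies again.

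In the zero branch, and for $t=1$, both sides of (6) vanish. □

*Proof of Lemma 3.1.* Put $\ell_t=\log(2/\delta_t)\ge0$ and $\Lambda_t=N_t(3K+\ell_t)$. A round without a tick raises $\Lambda$ by at least $1/2$. A tick raises it by $3K+\ell_{t+1}+N_t(\ell_{t+1}-\ell_t)\ge K$. Since $\Lambda_2\ge1$, we get $\Lambda_t\ge t/2$. Therefore

$$\rho_t=\frac{2e^{-\ell_t}}{N_t}\le\frac{12K}te^{-\ell_t}\Big(1+\frac{\ell_t}{3K}\Big)\le\frac{12K}te^{-\ell_t/(3K)},\qquad \ell_t\ge\max\Big\{0,\frac t{2N_t}-3K\Big\}.$$

This is the stated bound on $\rho_t$. Finally,

$$\sum_t\|v^t\|^2\le K^2\int_0^\infty\min\{2K^{-5},12K/\theta\}^2\,d\theta=48K^{-2}\le1.\qquad\square$$

# B Regret Bounds

*Proof of Theorem 4.1.* Rescaling the utilities rescales $m,Q,R,M,\gamma,s,S,\tau,a,c,I$ by the same factor. By induction, it leaves $z,N,\delta$ unchanged.

Fix a player and a comparator $p$. Round 1 contributes at most $\sqrt2\|u^1\|$. By (6), round $t\ge2$ contributes at most

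$$\langle u^t-m^t,p-z^t\rangle+\langle g^t,p-z^t\rangle+\langle M^t,p-z^t\rangle .$$

*First term.* With $e^t=u^t-u^{t-1}$ and $e^1=0$, we have $u^t-m^t=e^t-e^{t-1}$. The sum over $2\le t\le T$ equals $\langle e^T,p-z^T\rangle+\sum_{t=2}^{T-1}\langle e^t,v^{t+1}\rangle$. By Cauchy–Schwarz and Lemma 3.1, it is at most $(3\sum_t\|e^t\|^2)^{1/2}$.

*Second term.* We have $\langle g^t,z^t\rangle\ge0$ by Cauchy–Schwarz. Also $R^2\ge0$ and $R^t\ge Q^{t-1}$ coordinatewise. So the sum is at most $\langle Q^T,p\rangle\le S_{T+1}$.

*Third term.* Put $q=z^t-w^{t-1}$ and $\tilde w=w^{t-1}+q/N_t$. Then $M^t=\tau_t(q-v^t)$ and $S_{t+1}w^t=S_t\tilde w+(S_{t+1}-S_t)z^t$. Expanding the square gives

$$\|\tilde w-p\|^2\le\|w^{t-1}-p\|^2+\tfrac2{N_t}\langle q,z^t-p\rangle .$$

By convexity and $\|z^t-p\|^2\le2$, it follows that

$$\tau_t\langle q,p-z^t\rangle\le\tfrac{K^4}2\big(S_t\|w^{t-1}-p\|^2-S_{t+1}\|w^t-p\|^2\big)+K^4(S_{t+1}-S_t).$$

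These terms sum to at most $K^4S_{T+1}$.

Next put $h_t=1-\frac12\|z^t-p\|^2\in[0,1]$, so that $\langle v^t,z^t-p\rangle=h_{t-1}-h_t+\frac12\|v^t\|^2$. Summation by parts with $\tau_2=0$, together with Lemma 3.1, gives

$$\sum_{t=2}^T\tau_t\langle v^t,z^t-p\rangle\le\sum_{t=3}^T[\tau_t-\tau_{t-1}]_++\frac{S_T}{2K}\le\frac{2S_T}K .$$

Adding the bounds proves the theorem. □

*Proof of Theorem 4.2.* We have $\|u_i^1\|\le L$. Lemma 3.1 for the opponent gives $\sum_t\|u_i^t-u_i^{t-1}\|^2\le L^2$. Now apply Theorem 4.1 and Lemma 5.3. The gap of the average profile equals the sum of the two regrets divided by $T$. □

*Proof of Theorem 4.3.* Test (4) and RM$^+$ are scale-invariant.

If $s^2>0$, then $\|v^2\|=2K^{-4}$, and the step-length bound in the proof of Lemma A.2 gives $s^2\le K^5G$. Also $c_2\le3G$. Hence $S_3\le K^9G$.

Suppose that $t$ iterations have been run by round $T$. If $t\le2$, they cost at most $2\sqrt2G$. Otherwise (4) gives $K^4S_t\le G\sqrt T$. Theorem 4.1 then bounds the regret of the first $t-1$ iterations by $\sqrt2G+6G\sqrt T$, and the last iteration costs at most $\sqrt2G$.

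RM$^+$ has regret at most $W\sqrt{d_iT}$ over at most $T$ rounds when each utility vector has range at most $W$ (Tammelin et al., 2015). Taking $W=\sqrt2G$ handles the remaining rounds. □

# C Synchronization and Boundedness of the Radius

Vectors are now stacked, so $\|v^t\|\le\sqrt2K\rho_t$ and (6) holds for all $p\in Z$. Since $m^t=J\hat z^t$, identity (2) shows that both players compute

$$a_t=\langle m^t,v^t\rangle,\qquad c_t=\langle m^t-m^{t-1},v^t\rangle .$$

Applying (6) at time $t$ with $p=z^{t-1}$, and at time $t-1$ with $p=z^t$, gives

$$\langle P^t,v^t\rangle\le a_t\le c_t+\langle P^{t-1},v^t\rangle. \tag{7}$$

### C.1 Proof of Lemma 5.2

We argue by induction on $t$. Assume that all claims hold before $t$, that (b) holds at $t$, and that the players agree on $N_t,\delta_t,S_t$. This is true for $t=2$. The players then also agree on $I_t$.

**Step 1: The energy bound (c).** For $t=2$, (7) gives $\mathcal E_2\le c_2\le I_2$. For $t\ge3$, (7) gives

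$$\langle g^t-g^{t-1},v^t\rangle+\langle M^t-M^{t-1},v^t\rangle\le c_t. \tag{8}$$

Let $B=\mathrm{diag}(s_x^{t-1}H_x^{t-1},s_y^{t-1}H_y^{t-1})$, so that $g^{t-1}=Bv^{t-1}$. By Lemma A.1,

$$D\|H_i^t-H_i^{t-1}\|\le4D^2K/N_{t-1}\le\mu_t .$$

Together with $s_i^{t-1}\le s_i^t$ and the lower bound in Lemma A.1, this gives $\langle Bv^t,v^t\rangle\le(1+\mu_t)\mathcal E_t$. Hence

$$\begin{aligned}2\langle g^t-g^{t-1},v^t\rangle&=2\mathcal E_t-\mathcal E_{t-1}-\langle Bv^t,v^t\rangle+\langle Bb^t,b^t\rangle\\&\ge(1-\mu_t)\mathcal E_t-\mathcal E_{t-1}+\frac{S_{t-1}}D\|b^t\|^2 .\end{aligned}$$

Step 7 of the algorithm gives

$$M^t-M^{t-1}=\tau_{t-1}v^{t-1}-\Big(1-\frac{N_{t-1}-1}{N_t}\Big)\tau_{t-1}(z^{t-1}-w^{t-2}).$$

The factor in large parentheses lies in $[0,2/N_{t-1}]$, and $\|z^{t-1}-w^{t-2}\|\le\frac32\delta_{t-1}$ by (b) and the speed limit. So

$$\|M^t-M^{t-1}-\tau_{t-1}v^{t-1}\|\le3\tau_{t-1}\rho_{t-1}. \tag{9}$$

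Using $2\langle v^{t-1},v^t\rangle=\|v^{t-1}\|^2+\|v^t\|^2-\|b^t\|^2$ and $\|v^t\|^2-6\rho_{t-1}\|v^t\|\ge-9\rho_{t-1}^2$, we obtain

$$2\langle M^t-M^{t-1},v^t\rangle\ge\tau_{t-1}\big(\|v^{t-1}\|^2-\|b^t\|^2-9\rho_{t-1}^2\big).$$

Substitute both lower bounds into (8) and use $\tau_{t-1}\le S_{t-1}/(2D)$:

$$(1-\mu_t)\mathcal E_t+\frac{S_{t-1}}{2D}\|b^t\|^2\le\mathcal E_{t-1}-\tau_{t-1}\|v^{t-1}\|^2+9\tau_{t-1}\rho_{t-1}^2+2c_t. \tag{10}$$

By (a) at $t-1$, we have $\mathcal E_{t-1}\le\sqrt DS_t\|v^{t-1}\|^2$. Split $S_t=S_{t-1}+(S_t-S_{t-1})$ and apply the speed limit to the second part. This gives

$$2\mu_{t-1}\mathcal E_{t-1}\le\tau_{t-1}\|v^{t-1}\|^2+K(S_t-S_{t-1})\rho_{t-1}^2. \tag{11}$$

Let $Y_t=(1-\mu_t)\mathcal E_t+X_t-2I_t$. Note that $1-2\mu_{t-1}\le(1-\mu_t)(1-\mu_{t-1})$ and $I_t\ge(1-\mu_t)I_{t-1}+c_t$. By (10), (11), the induction hypothesis and (5),

$$\begin{aligned}Y_t&\le(1-\mu_t)Y_{t-1}+K\rho_{t-1}^2\big(10\mu_tS_{t-1}+S_t-S_{t-1}\big)\\&\le20K(1-\mu_t/2)S_t\rho_{t-1}^2\le20KS_t\rho_t^2 .\end{aligned}$$

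**Step 2: Agreement (a).** Let $\bar s=\max_is_i^t$. If $\bar s=S_t$, claim (a) is immediate. Otherwise the maximizing player moves by exactly $K\rho_t$, so

$$\mathcal E_t\ge\bar sK^2\rho_t^2/D=100K\bar s\rho_t^2 .$$

By (c), $2I_t\ge(99-20)K\bar s\rho_t^2$. Hence $I_t/(K\rho_t^2)\ge\bar s$, and both players set $S_{t+1}=I_t/(K\rho_t^2)$. In either case they apply the same tick test, so they agree on $N_{t+1}$ and $\delta_{t+1}$.

**Step 3: The anchor bound (b) at $t+1$.** In a tick, $\|z^t-w^t\|\le\min\{2,\delta_t+\|v^t\|\}\le\delta_{t+1}$. If $S_t=0$, then $w^t=z^t$.

Suppose there is no tick and $S_t>0$. By (7) and $\mathcal E_t\ge\frac12\tau_t\|v^t\|^2$,

$$\|z^t-w^{t-1}\|^2\le\delta_t^2+\frac2{\tau_t}\langle M^t,v^t\rangle+\|v^t\|^2\le\delta_t^2+\frac{2a_t}{\tau_t}\le\delta_t^2\Big(1+\frac{S_{t+1}}{S_tN_t}\Big).$$

Then (3) gives $\|z^t-w^t\|\le(1-1/N_t)(1+1/N_t)^{1/2}\delta_t\le\delta_{t+1}$. □

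### C.2 Proof of Lemma 5.3

**Step 1: A stopping time.** It suffices to bound $\sigma=S_{t+1}$ in a round with $S_{t+1}>S_t$. In such a round, Lemma 5.2 gives $I_t=K\sigma\rho_t^2$ and $X_t\le22K\sigma\rho_t^2$.

Put $\rho_1=\rho_2$ and $\pi_j=\prod_{k=j+1}^t(1-\mu_k)$. By (5), $\pi_j\rho_j^2-\pi_{j-1}\rho_{j-1}^2\ge\frac12\mu_j\pi_j\rho_{j-1}^2$. Therefore

$$\pi_j\rho_j^2\le\rho_t^2,\qquad\sum_{j=2}^t\mu_j\pi_j\rho_{j-1}^2\le2\rho_t^2. \tag{12}$$

Let $r<t$ be the last index with $I_r\le\frac12K\sigma\rho_r^2$. It exists because $I_1=0$. For $r<j\le t$ we have $I_j>0$ and $S_{j+1}>\sigma/2$. No truncation of $I$ occurs in these rounds, so

$$\tfrac12K\sigma\rho_t^2\le I_t-\pi_rI_r=\sum_{j=r+1}^t\pi_jc_j. \tag{13}$$

**Step 2: The first three terms.** We have $c_2=\langle u^1,v^2\rangle\le2KL\rho_2=K^6L\rho_2^2$. For $j\ge3$,

$$c_j=\langle J(2v^{j-1}-v^{j-2}),v^j\rangle\le7K^2L\rho_j^2 .$$

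By (12), the terms with $j\le r+3$ contribute at most $(K^6+21K^2)L\rho_t^2$ to (13).

**Step 3: The remaining terms.** Suppose $t\ge r+4$. Put $\chi_j=\langle Jv^{j-1},v^j\rangle$, so that $|\chi_j|\le3K^2L\rho_j^2$. Skew-symmetry gives

$$c_j=\chi_j-\chi_{j-1}+\langle Jb^{j-1},b^j\rangle .$$

Summation by parts and (12) give

$$\sum_{j=r+4}^t\pi_j(\chi_j-\chi_{j-1})=\chi_t-\pi_{r+3}\chi_{r+3}-\sum_{j=r+4}^t\mu_j\pi_j\chi_{j-1}\le12K^2L\rho_t^2 .$$

Since $\pi_j\le2\pi_{j-1}$, and $S_{j-1}>\sigma/2$ for $j\ge r+3$,

$$\sum_{j=r+4}^t\pi_j\langle Jb^{j-1},b^j\rangle\le2L\sum_{j=r+3}^t\pi_j\|b^j\|^2\le\frac{8DL}\sigma X_t\le2K^2L\rho_t^2 .$$

So (13) gives $K\sigma/2\le(K^6+35K^2)L$, and hence $\sigma\le3K^5L$.

**Step 4: The gap.** Put $\Gamma_t=S_{t+1}\rho_t$. Lemmas 5.2 and A.1 give

$$\|M^t\|\le\tau_t\delta_t\le K^4\Gamma_t,\qquad\|g^t\|\le\sqrt{2D}K\Gamma_t\le\tfrac1{10}K^2\Gamma_t,\qquad\|P^t\|\le1.001K^4\Gamma_t. \tag{14}$$

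For $g^t$ we used $\|H_i^t\|\le\sqrt D$, which follows from the formula for $\nabla\phi$. Also $\|u^t-m^t\|=\|Jb^t\|\le3KL\rho_t$. Since $Z$ has diameter at most 2, (6) yields

$$\mathrm{Gap}(z^t)\le2\|P^t\|+6KL\rho_t\le7K^9L\rho_t.\qquad\square$$

# D The Clock Stops

The radius may stay far below $L$, so the bound $\|u^t-m^t\|\le3KL\rho_t$ is too weak for this part. We first transfer (6) to the true utilities with an error that does not involve $L$.

By (7) and $c_t\le I_t\le K\Gamma_t\rho_t$,

$$a_t\le K\Gamma_t\rho_t+\sqrt2K\rho_t\|P^{t-1}\|. \tag{15}$$

Since $\Gamma_{t-1}\le1.001\Gamma_t$, (14) then gives $a_t\le2K^5\Gamma_t\rho_t\le2\Gamma_t\delta_t$.

**Lemma D.1** (Variational inequality for the true utilities)**.** *For $t\ge2$ and $p\in Z$,*

$$\langle u^{t-1},p\rangle\le\langle M^t,p-z^{t-1}\rangle+\Gamma_t\big(K^2\|p-z^{t-1}\|+K\delta_t\big).$$

*Proof.* Denote the last term by $\Theta_t$. Since $\langle m^t,\hat z^t\rangle=0$, two applications of (6) give

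$$\begin{aligned}\langle m^t,p\rangle&=\langle m^t,p-z^t\rangle+\langle m^t,z^{t-2}-z^t\rangle+2a_t\\&\le\langle P^t,p-z^{t-1}\rangle-\langle P^t,2v^t+v^{t-1}\rangle+2a_t .\end{aligned}$$

By (14), the middle term is at most $5\Gamma_t\delta_t$. The last is at most $4\Gamma_t\delta_t$. Using the bound on $g^t$ in (14) and $9\le K/10$, we get

$$\langle m^t,p\rangle\le\langle M^t,p-z^{t-1}\rangle+0.1\,\Theta_t. \tag{16}$$

Since $m^2=u^1$, this proves the case $t=2$.

Let $t\ge3$. By (9), $\|M^t-M^{t-1}\|\le2\Gamma_t$. By (14), $\langle M^{t-1},v^{t-1}\rangle\le2\Gamma_t\delta_t$. So the induction hypothesis gives

$$\langle u^{t-2},p\rangle\le\langle M^t,p-z^{t-1}\rangle+2\Gamma_t(\|p-z^{t-1}\|+\delta_t)+\Theta_{t-1}.$$

By (5) and $K^2\|v^{t-1}\|\le\delta_t$, the last two terms total at most $1.1\,\Theta_t$. Since $u^{t-1}=\frac12(m^t+u^{t-2})$, averaging with (16) completes the induction. □

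**Lemma D.2** (A good anchor prevents a tick)**.** *If $t\ge2$ and $\mathrm{dist}(w^{t-1},Z^\star)\le\delta_t/(10K)$, then round $t+1$ is not a tick.*

*Proof.* We first show that $f=\|M^t\|\le K^3\Gamma_t/5$. We may assume $\tau_t>0$.

Let $p\in Z^\star$ be nearest to $w^{t-1}$, at distance $\eta$. Then $\langle u^{t-1},p\rangle=-\langle Jp,z^{t-1}\rangle\ge0$. Also $p-z^{t-1}=(p-w^{t-1})-M^t/\tau_t$. Multiplying Lemma D.1 by $\tau_t$ gives

$$f^2\le f\tau_t\eta+K^2\Gamma_t(\tau_t\eta+f)+K\Gamma_t\tau_t\delta_t .$$

Here $\tau_t\delta_t\le K^4\Gamma_t$ and $\tau_t\eta\le K^3\Gamma_t/10$. So $\theta=f/(K^3\Gamma_t)$ satisfies $\theta^2\le(0.1+1/K)\theta+1.1/K$. Since $K\ge200$, this forces $\theta\le1/5$.

It follows from (14) that $\|P^t\|\le K^3\Gamma_t/4$. By (15),

$$a_{t+1}\le(K+0.36K^4)\Gamma_{t+1}\rho_{t+1}\le\tfrac12K^4S_{t+2}\rho_{t+1}^2.\qquad\square$$

*Proof of Lemma 5.4.* Put $\epsilon=1/(40K)$ and $N_\star=\lceil280K^{10}L/\kappa\rceil>N_2$. If the clock never reaches $N_\star$, we are done. Otherwise let $t_0$ be the first round with $N_{t_0}=N_\star$. By (1) and Lemma 5.3,

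$$\mathrm{dist}(z^t,Z^\star)\le\epsilon\delta_t\qquad(t\ge t_0).$$

Let $\omega_t=[\mathrm{dist}(w^{t-1},Z^\star)/\delta_t-2\epsilon]_+$. Lemma 5.2(b) and $\|v^t\|\le\epsilon\delta_t$ give $\omega_{t_0}\le1$.

By (3), $w^t$ is a convex combination of $w^{t-1}$ and $z^t$ with weight at least $1/N_t$ on $z^t$. The distance to $Z^\star$ is convex, so for $t\ge t_0$,

$$\mathrm{dist}(w^t,Z^\star)\le\delta_t\Big[2\epsilon\Big(1-\frac1{2N_t}\Big)+\Big(1-\frac1{N_t}\Big)\omega_t\Big].$$

Without a tick, this gives $\omega_{t+1}\le\omega_t$. In a tick, $\delta_{t+1}\ge\delta_t$, so $\omega_{t+1}\le(1-1/N_t)\omega_t$. In both cases $N_{t+1}\omega_{t+1}\le N_t\omega_t$. Hence $\omega_t\le N_\star/N_t$.

Whenever $N_t\ge20KN_\star$, we therefore have $\mathrm{dist}(w^{t-1},Z^\star)\le4\epsilon\delta_t=\delta_t/(10K)$. By Lemma D.2, round $t+1$ is then not a tick. So the clock never exceeds $20KN_\star+1\le6000K^{11}L/\kappa$. □

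*Proof of Theorem 5.5.* By Lemma 5.2(a) and induction, the players always agree on test (4). The rounds given to Algorithm 1 therefore form an ordinary self-play run.

If $\mathrm{Gap}(z^1)=0$, both first utility vectors are constant, because $z^1$ has full support. Then $S_3=0$, and RM$^+$ plays $z^1$ forever.

Otherwise, Lemma D.1 at $t=2$ gives $\mathrm{Gap}(z^1)\le5K^{-3}S_3$. With Lemma 5.3, this yields $K^{13}S_t/S_3\le K^{16}L/\mathrm{Gap}(z^1)$. So every round $T>T_\star$ runs an iteration, and its index is at least $T-T_\star$. The bound of Theorem 5.1 is decreasing in $t$, which finishes the proof. □

# E Lower Bound for Radial IREG-PRM$^+$

We recall the algorithm of Anonymous (2027) with uniform anchors. It starts from $R^1=0$. If $R^t=0$, it plays uniformly and sets $m^t=Q^t=0$. Otherwise it sets $m^t=u^{t-1}$ and plays $z^t=\mathcal N(Q^t)$, where $Q^t=[R^t+m^t-\gamma_t\mathbf 1]_+$ and $\|Q^t\|=\|R^t\|$. With $e^t=u^t-m^t$, it then updates

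$$R^{t+1}=(1+1/t)^\alpha\big[Q^t+e^t-\langle e^t,z^t\rangle\mathbf 1\big]_+ .$$

*Proof of Theorem 6.1.* For $\epsilon\in(0,2/5]$, put

$$\nu=(1,\,1-\epsilon,\,1-2\epsilon,\,-1)^\top,\qquad\zeta=(1,-2,1,0)^\top,\qquad A=[\,\nu+\zeta,\ \ \nu-\zeta\,].$$

The row player sees $\nu$ whenever the column player is uniform. The column player sees $-\langle\nu,x\rangle\mathbf 1-\langle\zeta,x\rangle(1,-1)^\top$.

**Step 1: Choice of $\epsilon$.** The row player's first positive regret vector is

$$\bar Q^1=(q_1+2\epsilon,\ q_1+\epsilon,\ q_1,\ 0),\qquad q_1=(2-5\epsilon)/4 .$$

Let $\sigma=\|\bar Q^1\|$ and $\Sigma_t=\sum_{j=1}^tj^{-\alpha}$. The ratio $\sigma/(\sqrt5\epsilon)$ is continuous in $\epsilon$, equals 1 at $\epsilon=2/5$, and tends to infinity as $\epsilon\to0$. So we can choose $\epsilon$ with $\sigma=\sqrt5\,\epsilon\,\Sigma_{T-2}$.

**Step 2: The column player stays uniform through round $T-1$.** Suppose it was uniform in all rounds before $t\ge2$. Then $\bar Q^t=t^{-\alpha}Q_x^t$ satisfies

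$$\bar Q^t=[\bar Q^{t-1}+t^{-\alpha}(\nu-\gamma_t\mathbf 1)]_+,\qquad\|\bar Q^t\|=\sigma. \tag{17}$$

We have $\gamma_t>-1$, since otherwise the norm would increase. So the fourth coordinate stays zero.

Suppose also that the first three coordinates of $\bar Q^{t-1}$ decrease in equal steps $\epsilon\Sigma_{t-1}$, as they do for $t=2$. Then for some real $q$,

$$\bar Q^t=([q+2\beta]_+,\ [q+\beta]_+,\ [q]_+,\ 0),\qquad\beta=\epsilon\Sigma_t .$$

The norm of this vector increases with $q$ and equals $\sqrt5\beta$ at $q=0$. For $t\le T-2$ we therefore have $q\ge0$. The equal steps persist and $\langle\zeta,x^t\rangle=0$, which also holds for $t=1$. By induction, the column player sees constant utilities through round $T-2$ and is uniform through round $T-1$.

**Step 3: The jump.** At $t=T-1$ we have $-2\beta<q<0$. Hence

$$\langle\zeta,\bar Q^{T-1}\rangle=\min\{q+2\beta,-q\}>0 .$$

So $R_y^T$ is a positive multiple of $(0,1)^\top$, and the prediction $m_y^T$ also favors the second action. Thus $y^T=(0,1)^\top$.

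Recursion (17) still holds at $t=T$. It gives $x_1^T\ge x_2^T$, so $x_2^T\le1/2$. Since $Ay^T=(0,\,3-\epsilon,\,-2\epsilon,\,-1)^\top$, we get $\mathrm{Gap}(z^T)\ge(3-\epsilon)/2$.

Finally, $\max_{j,k}|A_{jk}|=3-\epsilon$. Dividing $A$ by this number leaves the play unchanged and proves the theorem. □
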